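# Instant Graph Propagation without Random Arrivals: Optimal Bounds for Adversarial Edge Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Graph Neural Networks (GNNs) for dynamic graphs maintain a propagated feature vector while edges arrive and leave. Zheng et al. (KDD 2022) bounded the expected cost of this task for edges with uniformly random endpoints. Without randomness, the best bound we know of is $O(1/\varepsilon)$ amortized time per event for degree-normalized error $\varepsilon$. We determine the cost for insertions, or deletions, in an adversarial order. Let $\alpha$ be a fixed teleport probability, and let $p\in(1,2)$ solve $p-1=(1-\alpha)^p$. For PageRank normalization and any signal $x\in[-1,1]^n$, dynamic push handles $k$ events in total time $O(k+\|x\|_1^{1/p}k^{1-1/p}/\varepsilon)$ after initialization. For symmetric normalization the time is $O(k+\|x\|_2\sqrt k/\varepsilon)$. Long streams therefore take constant amortized time in every order. Both bounds are optimal, up to constant factors, among all algorithms that store the vector explicitly. The upper bounds extend to mixed insertions and deletions, dynamic attributes and non-linear propagation. They follow from a sharp maximal inequality for PageRank on evolving undirected graphs.

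## 1 Introduction

Many scalable GNNs first propagate node features over the graph and then train a classifier on the result. When the graph evolves, the propagated features have to follow it. InstantGNN [1] does this by repairing a residual vector near each changed edge and pushing the residuals that become large.

**Motivation.** For one feature column $x$, the vector to be maintained is

$$\pi=\sum_{\ell\ge0}\alpha(1-\alpha)^\ell\big(D^{-\beta}AD^{\beta-1}\big)^\ell x, \tag{1}$$

with error at most $\varepsilon d(v)^{1-\beta}$ at every node $v$. The main theorem of Zheng et al. [1, Theorem 3] bounds the expected cost of $k$ events, for $x\ge0$, by

$$O\Big(\frac{\|D_0^\beta\pi_0\|_1}{\alpha\varepsilon}+\frac{k}{\alpha^2}+\sum_{i=1}^k\frac{\|\pi_{i-1}\|_1}{\alpha^2n\varepsilon}\Big). \tag{2}$$

It assumes that every node is equally likely to be an endpoint of the next edge, which excludes bursts and preferential attachment. Banihashem et al. [2] recently removed this assumption, at the price of $O(1/\varepsilon)$ amortized time per event. Their matching example inserts and deletes one edge over and over. Many streams, including the OGB streams used in both papers, only grow. This leads to our question: *what does propagation cost when the graph grows, or shrinks, in the worst possible order?*

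**Contributions.** We answer this question up to constant factors. In the following summary, $\alpha$ and $\beta<1$ are fixed and $\|x\|_\infty\le1$. Define $p,q,\gamma,S$ by

$$p-1=(1-\alpha)^p,\qquad q=\frac1{1-\beta},\qquad \gamma=\max\{p,q\},\qquad S=\|x\|_q^q,$$

and assume $p\ne q$. For $\alpha=0.1,\ 0.2,\ 0.5$ we have $p\approx1.825,\ 1.686,\ 1.383$.

- **Upper bound.** Any $k$ insertions, or any $k$ deletions, take deterministic amortized time
$$O\big(1+\varepsilon^{-1}(S/k)^{1/\gamma}\big)$$
(Theorem 3). The total update time is thus $O(k+S/\varepsilon^{\gamma})$, in place of $O(k/\varepsilon)$. For Personalized PageRank (PPR) from any fixed source it is $O(k+\varepsilon^{-p})$.
- **Lower bound.** As a function of $\varepsilon$ and $S/k\le 1$, this amortized bound is optimal for every explicit algorithm, even an offline one (Theorem 5). In particular, $p$ is the exact exponent for every $\alpha$.
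- **Mixed streams.** If a stream consists of $j$ runs of insertions or deletions, the bound holds with $jS$ in place of $S$, and it is again optimal. We also allow arbitrary interleaving when the number of deletions at each node is at most a constant times its degree.
- **Extensions.** The upper bounds hold with dynamic attributes, and for the non-linear model of [2] with activations such as ReLU and tanh (Theorem 4).

For example, take $\beta=1/2$ and $x=\mathbf 1$, and build a graph of average degree $\bar d$ edge by edge. The bound of [2] is of order $1/\varepsilon$ per edge, and so is (2), even though it assumes random arrivals. Ours is $O(1+1/(\varepsilon\sqrt{\bar d}))$ in every order.

The algorithm is the known dynamic push method. Our contributions are its analysis and the lower bound.

## 2 Preliminaries

Graphs are undirected, have no parallel edges, and share a node set $V$ of size $n$. As in [1, 2], every node has a permanent self-loop that contributes one to its degree. We fix $\alpha\in(0,1)$ and $\beta\in[0,1]$. By scaling $x$ and $\varepsilon$ together, we assume $\|x\|_\infty\le1$. Vector inequalities and absolute values are entrywise.

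**Table 1: Notation.**

| Notation | Description |
|---|---|
| $A_i,\ D_i$ | adjacency and degree matrices of the graph $G_i$ at time $i$ |
| $N_i(v),\ d_i(v)$ | neighbors of $v$ in $G_i$ (including $v$), and their number |
| $\lambda,\ L_i$ | $1-\alpha$, and $D_i-\lambda A_i$ |
| $\pi_i,\ y_i$ | the vector (1) on $G_i$, and $D_i^{\beta-1}\pi_i$ |
| $\bar y_i$ | the vector $y_i$ for the signal $\lvert x\rvert$ |
| $\hat y,\ R$ | estimate and residual |

### 2.1 Dynamic Graphs

A *stream* is a sequence $G_0,\dots,G_k$ in which event $i$ inserts or deletes one non-loop edge $e_i$. The graph $G_0$ is arbitrary. The stream has *churn* at most $\rho$ if, for all $v$ and $i$, at most $\rho\,d_i(v)$ of the first $i$ events delete an edge at $v$. Insertion-only streams have churn $0$.

The edges of $G_0$, including the loops, *arrive* at time $0$. An inserted edge arrives at the time of its event, and a reinserted edge counts as a new edge. An *incidence* is a pair $h=(v,e)$ in which $v$ is an endpoint of $e$, so a loop has one incidence. Churn at most $\rho$ is equivalent to

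$$\#\{\text{incidences at }v\text{ that arrived by time }i\}\le(1+\rho)\,d_i(v)\quad\text{for all }v,i. \tag{3}$$

**Problem Definition.** At every time $i$, store explicitly a vector $\hat\pi_i$ with $|\hat\pi_i(v)-\pi_i(v)|\le\varepsilon d_i(v)^{1-\beta}$ for all $v$. We call such a vector *valid*. Arithmetic and adjacency-list operations have unit cost, and arrays are initially zero.

### 2.2 PPR-based Propagation

Equation (1) is equivalent to $L_iy_i=\alpha D_i^\beta x$, that is,

$$d_i(v)\,y_i(v)=\alpha\,d_i(v)^\beta x(v)+\lambda\sum_{u\in N_i(v)}y_i(u). \tag{4}$$

The estimate $\hat\pi=D_i^{1-\beta}\hat y$ is valid exactly when $\|\hat y-y_i\|_\infty\le\varepsilon$. Single-source PPR is the case where $\beta=0$ and $x$ is a unit vector $\mathbf e_s$.

## 3 Related Work

### 3.1 Static Propagation

The push method of Andersen, Chung and Lang [3] approximates one PPR vector in time $O(1/(\alpha\varepsilon))$. Recent work improves the dependence on $\alpha$, first to $\tilde O(1/(\sqrt\alpha\,\varepsilon))$ [4, 5] and then, with idealized linear solves, to $\varepsilon^{-1-o(1)}$ [6]. These results do not lower the cost per event for fixed $\alpha$.

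### 3.2 Dynamic Propagation

**Randomized inputs.** Bahmani et al. [7] maintain random walks when edges arrive in random order. Zhang, Lofgren and Goel [8] analyze dynamic forward push on undirected graphs. They allow arbitrary events and obtain expected time $O(k+k/(n\varepsilon)+1/\varepsilon)$ for a uniformly random source. Zheng et al. [1] allow general signals and normalizations, and randomize the endpoints instead.

**Adversarial inputs.** Banihashem et al. [2] prove the $O(1/\varepsilon)$ amortized bound for all streams, also with Lipschitz activations. Lofgren [9] shows that adversarial orders defeat the method of [7]. Jayaram et al. [10] study global PageRank with $\ell_1$ and multiplicative error. They prove lower bounds for directed graphs, and a polylogarithmic update time for undirected graphs with uniform teleportation.

**Limitation.** For a fixed signal, the bounds above either need random events or do not improve as the stream grows. We are not aware of an earlier $o(1/\varepsilon)$ amortized bound for this problem under adversarial insertions.

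## 4 Instant Propagation in Adversarial Order

Section 4.1 recalls the algorithm. Section 4.2 states the maximal inequality and the total cost, and Section 4.3 gives two extensions. All proofs are in the appendix.

### 4.1 Propagation Method

We maintain an estimate $\hat y$ and the residual

$$R=\alpha D^\beta x-L\hat y. \tag{5}$$

An event leaves $\hat y$ unchanged, so it affects only two residuals. This is the rescaling of [8], which is also used in the batch algorithm of [1] and in [2].

> **Algorithm 1: Dynamic push.**
>
> 1. Set $\hat y\gets0$ and $R\gets\alpha D_0^\beta x$. Call Push.
> 2. For each event $i$, with $e_i=\{u,v\}$, let $\chi=1$ for an insertion and $\chi=-1$ for a deletion. Update the graph and set
> $$R(u)\gets R(u)+\alpha x(u)\big(d_i(u)^\beta-d_{i-1}(u)^\beta\big)+\chi\big(\lambda\hat y(v)-\hat y(u)\big).$$
> Do the same with $u$ and $v$ exchanged. Call Push.
>
> **Push.** While some $v$ has $|R(v)|>\alpha\varepsilon d(v)$: let $\Delta=R(v)/d(v)$, add $\Delta$ to $\hat y(v)$, set $R(v)\gets0$, and then add $\lambda\Delta$ to $R(u)$ for each $u\in N(v)$.

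The violating nodes are kept in a list. The entry $\hat\pi(v)=d(v)^{1-\beta}\hat y(v)$ is rewritten whenever one of its factors changes.

### 4.2 Analysis

Define the initialization cost and the average value at an updated endpoint by

$$T_{\rm init}=\operatorname{nnz}(x)+\frac{\|D_0^\beta x\|_1}{\alpha\varepsilon},\qquad \Gamma=\frac1{2k}\sum_{i=1}^k\sum_{v\in e_i}\bar y_{i-1}(v).$$

The first term of $T_{\rm init}$ pays for reading the nonzero entries of $x$. The residual potential argument of [8, 1, 2] gives the following bound.

**Theorem 1 (Cost of Updates).** *On every stream, Algorithm 1 maintains a valid estimate in total time*

$$O\Big(T_{\rm init}+\frac{k}{\alpha^2}+\frac{k\,\Gamma}{\alpha^2\varepsilon}\Big). \tag{6}$$

Both earlier bounds follow from (6). The trivial estimate $\Gamma\le1$ gives the linear case of [2]. If $x\ge0$ and the endpoints are uniform, each term of $\Gamma$ has conditional expectation at most $\|\pi_{i-1}\|_1/n$, and $\|D_0^\beta x\|_1=\|D_0^\beta\pi_0\|_1$. This gives (2) once $x$ has been read.

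Our task is to bound $\Gamma$ when an adversary picks the endpoints. The values are not monotone in time, because insertions alone can raise and lower the value of one node many times.

**The exponent.** For $\rho\ge0$, define $p=p(\alpha,\rho)$ by

$$p-1=\begin{cases}\big(\lambda(1+\rho)\big)^p&\text{if }\rho\le\alpha/\lambda,\\ \lambda\rho/\alpha&\text{if }\rho>\alpha/\lambda.\end{cases} \tag{7}$$

In the first case $\lambda(1+\rho)\le1$, so the equation has a unique root, which lies in $(1,2]$. In the second case $p>2$. Setting $\rho=0$ gives the exponent of the introduction.

Here is the intuition for $\rho=0$. Suppose a node is fed by $w$ edges from nodes of value $a$. Once its degree has grown to $wt$, its value is about $\lambda a/t$. The $p$-th powers of the values that it offers to its later edges therefore sum to about

$$w\int_1^\infty(\lambda a/t)^p\,dt=wa^p\cdot\frac{\lambda^p}{p-1}.$$

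At the exponent (7), this equals the amount $wa^p$ that the node received. The next theorem shows that the same exponent governs all graphs, although they have cycles and their edges carry mass in both directions.

For vectors $g_0,\dots,g_k$ and an incidence $h=(v,e)$ that arrives at time $t_e$, define the *peak* $g^*(h)=\max_{t_e\le i\le k}g_i(v)$. The maximum includes times after $e$ has been deleted.

**Theorem 2 (Maximal Inequality).** *Let the stream have churn at most $\rho$, and let $p=p(\alpha,\rho)$. Let $g_i=\alpha L_i^{-1}b_i$, where $0\le b_i\le\min\{d_i,m\}$ for a fixed vector $m$. Then for every $\tau>0$,*

$$\tau\sum_h\big(g^*(h)-\tau\big)_+^{\,p-1}\le(1+\rho)\,\|m\|_1,$$

*where $h$ ranges over all incidences of the stream. Consequently, the peaks of any $K$ distinct incidences sum to at most $4\lambda^{-3}\|m\|_1^{1/p}K^{1-1/p}$.*

The right-hand side does not depend on the length of the stream or on the size of the graph. For single-source PPR, it says that at most $\tau^{-p}$ edges can ever be inserted at nodes whose normalized value, just after the insertion, is at least $2\tau$.

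We can now state the main result. Let $B=\sum_v|x(v)|\max_id_i(v)^\beta$. For $\beta<1$, let $q=1/(1-\beta)$, $S=\|x\|_q^q$ and $\gamma=\max\{p,q\}$.

**Theorem 3 (Total Cost).** *Suppose the $k$ events can be cut into $j$ consecutive blocks, each of which has churn at most $\rho$ when read as a stream, either forwards or backwards. Let $p=p(\alpha,\rho)$. Then Algorithm 1 maintains a valid estimate in time (6), where $\Gamma\le1$ and*

$$\text{(a)}\quad\Gamma\le\frac8{\lambda^3}\Big(\frac{jB}{k}\Big)^{1/p},$$

$$\text{(b)}\quad\Gamma\le\frac{8\gamma}{\lambda^3|p-q|}\Big(\frac{jS}{k}\Big)^{1/\gamma}\qquad\text{if }\beta<1\text{ and }q\ne p.$$

*In particular, one may take $j=1$ and $\rho=0$ for every insertion-only and every deletion-only stream.*

Table 2 lists the main cases. Its last column uses $S^{1/\gamma}k^{1-1/\gamma}/\varepsilon\le k+S/\varepsilon^\gamma$.

**Table 2: Total time, excluding $T_{\rm init}$, for $k$ adversarial insertions or $k$ adversarial deletions, with $\alpha$ fixed and $\varepsilon\le1$.**

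| Setting | Previous [2] | Theorem 3 | Hence at most |
|---|---|---|---|
| $\beta=0$, $x=\mathbf e_s$ | $O(k/\varepsilon)$ | $O(k+k^{1-1/p}/\varepsilon)$ | $O(k+\varepsilon^{-p})$ |
| $\beta=0$ | $O(k/\varepsilon)$ | $O(k+\lVert x\rVert_1^{1/p}k^{1-1/p}/\varepsilon)$ | $O(k+\lVert x\rVert_1\varepsilon^{-p})$ |
| $\beta=1/2$ | $O(k/\varepsilon)$ | $O(k+\lVert x\rVert_2\sqrt k/\varepsilon)$ | $O(k+\lVert x\rVert_2^2\varepsilon^{-2})$ |

### 4.3 Extension to Non-linear Propagation and Dynamic Attributes

The model of [2] replaces (1) by the fixed point of

$$\pi=F\big(\alpha x+\lambda D^{-\beta}AD^{\beta-1}\pi\big),$$

where $F$ applies a 1-Lipschitz function $f_v$ at node $v$.

**Theorem 4 (Extensions).** *If $f_v(0)=0$ for all $v$, the fixed point can be maintained within the bounds of Theorems 1 and 3. The signal may also change between events, within $[-1,1]^n$. In that case $B$, $S$ and $\Gamma$ are computed from the entrywise maximum of $|x|$ over time, and each change $\Delta x$ adds $O(\operatorname{nnz}(\Delta x)+\|D^\beta\Delta x\|_1/(\alpha\varepsilon))$ to the total time.*

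## 5 Lower Bounds

The *recourse* of estimates $\hat\pi_0,\dots,\hat\pi_k$ is the number of pairs $(i,v)$ with $\hat\pi_i(v)\ne\hat\pi_{i-1}(v)$. It is a lower bound on the time of any explicit algorithm. In this section $p=p(\alpha,0)$, and constants depend only on $\alpha$ and $\beta$.

**Theorem 5 (Optimality).** *There is a constant $C$ with the following property. Whenever $0<C\varepsilon\le\tau\le1$, there are a signal $x\in\{0,1\}^V$ and a stream of $k$ insertions, starting from the graph with only loops, on which every sequence of valid estimates has recourse $\Omega(k\tau/\varepsilon)$. The instance can be chosen to satisfy either of the following:*

*(a) both $B$ and $\|x\|_1$ are $\Theta(k\tau^p)$;*

*(b) $\|x\|_1=\Theta(k\tau^q)$, provided that $\beta<1$ and $q>p$.*

For these signals $S=\|x\|_1$. The recourse per event is therefore $\Omega(\varepsilon^{-1}(B/k)^{1/p})$ in case (a), and $\Omega(\varepsilon^{-1}(S/k)^{1/\gamma})$ in the case corresponding to $\gamma$. This matches both parts of Theorem 3. For $\tau<C\varepsilon$ the upper bound is already constant.

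Reversing the stream gives the same lower bound for deletions. Playing it alternately forwards and backwards gives the matching bound for $j$ runs.

For a single source and $\varepsilon=\Omega(1/n)$, the bound (2) becomes $O(k+1/\varepsilon)$. Our construction shows that this conclusion needs its randomness assumption.

**Corollary 6.** *For $\beta=0$ and $x=\mathbf e_s$, no explicit algorithm handles all insertion-only streams in time $O(k+1/\varepsilon)$.*

The construction borrows two devices from the directed lower bounds of [9, 10]: growing a tree in depth-first order, and using stars to amplify changes. In an undirected graph, the edges that feed a node also count in its degree. Balancing the two roles produces the exponent $p$.

## 6 Conclusion

Dynamic push reaches constant amortized time on long insertion-only or deletion-only streams without any randomness. For fixed $\alpha$ and $\beta<1$ with $q\ne p$, its cost is optimal as a function of $\varepsilon$ and $S/k$.

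Some questions remain open. The instances of Theorem 5(a) have many sources, and their size is quasi-polynomial in $1/\varepsilon$. For a single source we have only the upper bound $O(k+\varepsilon^{-p})$ and Corollary 6. We also do not claim that the factors depending on $\alpha$, or the exponents for $\rho>0$, are optimal.

## A Proofs

We first record some standard facts.

**Proposition 1.** *The matrix $L^{-1}$ is symmetric, satisfies $L^{-1}\ge D^{-1}$ entrywise, and has $\alpha L^{-1}d=\mathbf 1$. Hence*

$$|y_i|\le\bar y_i\le\mathbf 1\qquad\text{and}\qquad\bar y_i(v)\ge\alpha\,d_i(v)^{\beta-1}|x(v)|.$$

*Proof.* The matrix $L$ is symmetric, $L^{-1}=\sum_{\ell\ge0}(\lambda D^{-1}A)^\ell D^{-1}$, and $L\mathbf 1=\alpha d$. For the last claims, use $\bar y_i=\alpha L_i^{-1}D_i^\beta|x|$ and $D_i^\beta|x|\le d_i$. ∎

Throughout the appendix, $\theta=p-1$. We use Young's inequality in the form $pXY^\theta\le X^p+\theta Y^p$ for $X,Y\ge0$.

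### A.1 Proof of Theorem 1

Every step of Algorithm 1 preserves (5), so $y-\hat y=L^{-1}R$. When Push ends, $|R|\le\alpha\varepsilon d$. Proposition 1 then gives $\|y-\hat y\|_\infty\le\varepsilon$.

A push at $v$ costs $O(d(v))$. It decreases $\|R\|_1$ by at least $\alpha|R(v)|>\alpha^2\varepsilon d(v)$. Initially $\|R\|_1=\alpha\|D_0^\beta x\|_1$.

Consider event $i$, with $e_i=\{u,v\}$. For positive integers $d$ and $d'=d\pm1$, we have $|(d'/d)^\beta-1|\le1/d$. Hence

$$\alpha|x(u)|\,\big|d_i(u)^\beta-d_{i-1}(u)^\beta\big|\le\alpha|x(u)|\,d_{i-1}(u)^{\beta-1}\le\bar y_{i-1}(u).$$

Also, $|\hat y|\le\bar y_{i-1}+\varepsilon\mathbf 1$ before the event. The event therefore increases $\|R\|_1$ by at most $3\bar y_{i-1}(u)+3\bar y_{i-1}(v)+4\varepsilon$. So the sum of $d(v)$ over all pushes is at most

$$\frac{\alpha\|D_0^\beta x\|_1+4k\varepsilon+6k\Gamma}{\alpha^2\varepsilon}.$$

All other work takes time $O(\operatorname{nnz}(x)+k)$. ∎

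### A.2 Proof of Theorem 2

We truncate the solution and test its equation against a power, as in the classical De Giorgi–Moser method for elliptic equations. Here the test is applied to the future maximum of each node, at the times when that maximum falls. The resulting sum splits over the edges, so we begin with an inequality for one edge.

Set

$$\sigma=\begin{cases}0&\text{if }\rho\le\alpha/\lambda,\\ \lambda(1-1/\theta)&\text{if }\rho>\alpha/\lambda,\end{cases}\qquad\qquad \xi=\frac{1-\sigma}{1+\rho}.$$

In both cases $0\le\sigma<\lambda$. For insertion-only streams, $\sigma=0$ and $\xi=1$.

Call a function $z$ on an interval a *profile* if it is nonnegative, nonincreasing, continuous and piecewise linear with finitely many pieces. Then $z^\theta$ is absolutely continuous. Put $w_z=-p\,(z^\theta)'\ge0$. Almost everywhere, $z\,w_z=-\theta\,(z^p)'$.

**Lemma 1 (One Edge).** *Any two profiles $X,Y$ on $[t_0,t_1]$ satisfy*

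$$\int_{t_0}^{t_1}\big[(\lambda X-\sigma Y)\,w_Y+(\lambda Y-\sigma X)\,w_X\big]\,dt\le\theta\xi\,\big(X(t_0)^p+Y(t_0)^p\big).$$

*Proof.* Both sides are symmetric in $X$ and $Y$. Replacing the two functions by their pointwise maximum and minimum therefore changes neither side, so assume $X\ge Y$. Let

$$\Psi=p\lambda XY^\theta-\sigma\theta Y^p.$$

Since $\sigma\theta\le p\lambda$, we have $\Psi\ge0$. Almost everywhere,

$$-\Psi'=(\lambda X-\sigma Y)\,w_Y+p\lambda Y^\theta|X'|.$$

We claim that $(\lambda Y-\sigma X)\,w_X\le p\lambda Y^\theta|X'|$. Both sides vanish where $X$ is constant. Inside any other piece, $X>0$ and $w_X=p\theta X^{\theta-1}|X'|$. With $r=Y/X\in[0,1]$, the claim then reads

$$\theta\,(r-\sigma/\lambda)\le r^\theta.$$

In the first case of (7), $\theta\le1$ and this is $\theta r\le r^\theta$. In the second case, $\theta>1$ and it is the tangent inequality $1+\theta(r-1)\le r^\theta$. Both are true.

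The integral is thus at most $\Psi(t_0)-\Psi(t_1)\le\Psi(t_0)$. It remains to show that $\Psi\le\theta\xi(X^p+Y^p)$.

In the first case, let $\kappa=\lambda(1+\rho)=\lambda/\xi$, so that $\kappa^p=\theta$. Young's inequality gives

$$\Psi=\xi\,p(\kappa X)Y^\theta\le\xi(\kappa^pX^p+\theta Y^p)=\theta\xi(X^p+Y^p).$$

In the second case, $\theta\xi=(\theta\alpha+\lambda)/(1+\rho)=\lambda$, and

$$\Psi\le\lambda(X^p+\theta Y^p)-\lambda(\theta-1)Y^p=\lambda(X^p+Y^p).\qquad∎$$

**Step 1: future maxima.** By Proposition 1, $0\le g_i\le\mathbf 1$. Define

$$Z_i(v)=\Big(\max_{i\le i'\le k}g_{i'}(v)-\tau\Big)_+\quad(0\le i\le k),\qquad Z_{k+1}(v)=0.$$

For $t\in[i,i+1]$, let

$$z_v(t)=\max\{Z_i(v)-(t-i),\ Z_{i+1}(v)\}.$$

Since $0\le Z_{i+1}(v)\le Z_i(v)\le1$, the function $z_v$ is a profile on $[0,k+1]$ with $z_v(i)=Z_i(v)$. Write $w_v=w_{z_v}$. At a real time $t\in[i,i+1)$ we use the graph $G_i$, and write $N_t,d_t$ for $N_i,d_i$.

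For an incidence $h=(v,e)$, put $z_h=z_v(t_e)=(g^*(h)-\tau)_+$. Because $z_v(k+1)=0$,

$$\int_{t_e}^{k+1}w_v\,dt=p\,z_h^\theta,\qquad\int_{t_e}^{k+1}z_vw_v\,dt=\theta\,z_h^p. \tag{8}$$

**Step 2: the equation at a falling node.** Suppose $z_v'(t)<0$ at some $t\in(i,i+1)$. Then $Z_i(v)>Z_{i+1}(v)$, so the maximum defining $Z_i(v)$ exceeds $\tau$ and is attained at time $i$. With $\tau'=\tau+(t-i)$, we get

$$g_i(v)=z_v(t)+\tau',\qquad g_i(u)\le Z_i(u)+\tau\le z_u(t)+\tau'\quad\text{for all }u.$$

Row $v$ of $L_ig_i=\alpha b_i$ gives $\sum_{u\in N_i(v)}(g_i(v)-\lambda g_i(u))\le\alpha m(v)$. Substituting, and using $\tau'\ge\tau$, we obtain

$$\alpha\tau\,d_t(v)+(1-\sigma)\,d_t(v)\,z_v\le\alpha\,m(v)+\sum_{u\in N_t(v)}(\lambda z_u-\sigma z_v). \tag{9}$$

**Step 3: summation.** Multiply (9) by $w_v(t)$, which vanishes on the pieces where $z_v$ is constant. Integrate over $[0,k+1]$ and sum over $v$. By (3) and (8), the left-hand side becomes at least

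$$\frac{\alpha\tau p}{1+\rho}\sum_hz_h^\theta+\theta\xi\sum_hz_h^p.$$

The first term on the right becomes $\alpha p\sum_vm(v)z_v(0)^\theta\le\alpha p\|m\|_1$.

Group the remaining terms by edge. An edge $\{u,v\}$ contributes the integral of Lemma 1 for $z_u$ and $z_v$ over its lifetime, which starts at $t_e$. A loop at $v$ contributes half of that integral with $X=Y=z_v$, and it has one incidence. By Lemma 1, these terms sum to at most $\theta\xi\sum_hz_h^p$.

The sums of $p$-th powers cancel. This leaves $\tau\sum_hz_h^\theta\le(1+\rho)\|m\|_1$, which is the first claim.

**Step 4: sums of peaks.** If the $\ell$-th largest peak is positive, take $\tau$ to be half of it. The first claim gives $\ell\tau^p\le(1+\rho)\|m\|_1$, so this peak is at most $2((1+\rho)\|m\|_1/\ell)^{1/p}$. Summing over $\ell\le K$ gives at most

$$2\,\frac p\theta\,(1+\rho)^{1/p}\,\|m\|_1^{1/p}K^{1-1/p}.$$

By (7), $\theta\ge\lambda^2$, so $p/\theta\le2\lambda^{-2}$. In the first case of (7), $1+\rho\le1/\lambda$. In the second, $1+\rho=1+\theta\alpha/\lambda\le(1+\alpha/\lambda)^\theta=\lambda^{-\theta}$. In both cases $(1+\rho)^{1/p}\le1/\lambda$, and the second claim follows. ∎

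### A.3 Proof of Theorem 3

Let $\Phi(K)$ denote either of the increasing concave functions

$$4\lambda^{-3}B^{1/p}K^{1-1/p}\qquad\text{and}\qquad\frac{4\lambda^{-3}\gamma}{|p-q|}\,S^{1/\gamma}K^{1-1/\gamma}.$$

The second is allowed only when $\beta<1$ and $q\ne p$.

**Lemma 2.** *In a stream of churn at most $\rho$, the peaks $\bar y^*(h)$ of any $K$ distinct incidences sum to at most $\Phi(K)$.*

*Proof.* For the first function, apply Theorem 2 with $b_i=D_i^\beta|x|$ and $m(v)=|x(v)|\max_id_i(v)^\beta$.

For the second, we split the signal into levels. For $\zeta\in(0,1)$, let $b_i^\zeta(v)=d_i(v)$ if $d_i(v)^{\beta-1}|x(v)|>\zeta$, and let $b_i^\zeta(v)=0$ otherwise. Then

$$D_i^\beta|x|=\int_0^1b_i^\zeta\,d\zeta,\qquad b_i^\zeta(v)\le\min\big\{d_i(v),\ (|x(v)|/\zeta)^q\big\}.$$

Theorem 2 applies to level $\zeta$ with $\|m\|_1=S\zeta^{-q}$, and every peak at that level is at most $1$. The peak of an integral is at most the integral of the peaks. With $\delta=S/K$, the sum in question is therefore at most

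$$4\lambda^{-3}K\int_0^1\min\{1,\ \delta^{1/p}\zeta^{-q/p}\}\,d\zeta.$$

If $q<p$, the integral is at most $\delta^{1/p}p/(p-q)$. If $q>p$, extend it to $(0,\infty)$ and split it at $\zeta=\delta^{1/q}$, which gives $\delta^{1/q}q/(q-p)$. ∎

Now consider one block with $k'$ events, and let

$$\Lambda=\sum_i\sum_{v\in e_i}\max\{\bar y_{i-1}(v),\ \bar y_i(v)\},$$

where $i$ ranges over the block. Reversing the block does not change $\Lambda$, so assume that the block has churn at most $\rho$ forwards.

List the incidences of the block at each node in order of arrival, breaking ties at the start arbitrarily. Charge each pair $(i,v)$ to an incidence at $v$:

- If event $i$ is a deletion, charge the deleted incidence.
- If it is an insertion, charge the predecessor of the new incidence in the list. A predecessor exists because of the loop.

In both cases the charged incidence arrived by time $i-1$, so its peak is at least the term for $(i,v)$. Each of the two rules is injective. Lemma 2 gives $\Lambda\le2\Phi(2k')\le4\Phi(k')$.

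Summing over the $j$ blocks and using concavity, we get $2k\Gamma\le4j\,\Phi(k/j)$. The two choices of $\Phi$ give (a) and (b). Proposition 1 gives $\Gamma\le1$, and Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 4

Let $\varphi_{v,d}(t)=d^\beta f_v(d^{-\beta}t)$. This function is 1-Lipschitz and vanishes at $0$. In terms of $y=D^{\beta-1}\pi$, the fixed-point equation is

$$d(v)\,y(v)=\varphi_{v,d(v)}\big((\alpha D^\beta x+\lambda Ay)(v)\big).$$

It defines a $\lambda$-contraction in the maximum norm, so it has a unique solution. It also implies $L|y|\le\alpha D^\beta|x|$. Hence $|y|\le\bar y$, where $\bar y$ is the *linear* solution for the entrywise maximum of $|x|$ over time.

Maintain

$$W=\alpha D^\beta x+\lambda A\hat y,\qquad R(v)=\varphi_{v,d(v)}(W(v))-d(v)\hat y(v).$$

Then $L|y-\hat y|\le|R|$, so the same stopping rule gives a valid estimate. A push adds $\Delta=R(v)/d(v)$ to $\hat y(v)$, and adds $\lambda\Delta$ to $W(u)$ for each $u\in N(v)$. By the Lipschitz property, it decreases $\|R\|_1$ by at least $\alpha|R(v)|$. Initially $\|R\|_1\le\alpha\|D_0^\beta x\|_1$.

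An edge event changes $W$ and $R$ only at its endpoints. Compared with Section A.1, the only new effect at an endpoint $u$ is that $\varphi_{u,d}$ becomes $\varphi_{u,d'}$. With $c=d^\beta$ and $c'=(d')^\beta$,

$$|c'f_u(t/c')-cf_u(t/c)|\le c'\,|t/c'-t/c|+|c'-c|\,|t|/c\le2|t|/d.$$

Before the event, $|W(u)|\le d\,(\bar y(u)+\varepsilon)$ by (4) for $\bar y$. The new effect is thus at most $2(\bar y(u)+\varepsilon)$, which changes only the constants in Section A.1.

Finally, an attribute change adds at most $\alpha\|D^\beta\Delta x\|_1$ to $\|R\|_1$. The bounds on $\Gamma$ concern only $\bar y$, so they still apply. ∎

### A.5 Proof of Theorem 5

Here $\rho=0$, so $\lambda^p=p-1$. The signal is nonnegative, so $y=\bar y\ge0$.

Fix a positive integer $r$, to be chosen at the end. We first describe a sequence of insertions, $K$ of which are *probes*. A probe has one specified endpoint. Its other endpoint will be an additional node with zero signal.

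We arrange the following properties, however the additional nodes are wired. The positive constants $c_1$ and $C_1$ do not depend on $r$, $\tau$ or $\varepsilon$.

- **(P1)** Just before each probe, its specified endpoint $u$ has $y(u)\ge c_1\tau$.
- **(P2)** The peaks of the $K$ specified probe incidences sum to at most $C_1K\tau$.
- **(P3)** The sequence has at most $K$ other insertions. The probes split into groups of $r$, and the specified endpoints within a group are distinct.

**Step 1: probes for part (b).** Take $r$ nodes with signal $1$, and let $d=\lceil\tau^{-q}\rceil$. Perform $d$ rounds, each placing one probe at every one of these nodes. Then $K=rd=\Theta(\|x\|_1\tau^{-q})$, and (P3) holds.

Before each probe the endpoint has degree at most $d$. Proposition 1 gives $y(u)\ge\alpha d^{-1/q}\ge\alpha\tau/2$, which is (P1). The second bound of Lemma 2 gives (P2).

**Step 2: probes for part (a).** Set

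$$\nu=1+\lceil\ln(1/\tau)\rceil,\qquad\eta=1/\nu,\qquad H=2\nu^2,\qquad d_*=H\nu^H,\qquad M=r\,2^Hd_*.$$

A *cloud* is a set of $M$ nodes with zero signal. Start with a root cloud, and join each of its nodes to $d_*$ private *sources*, each with signal $1$. Thus $\|x\|_1=Md_*$. Sources never have degree above $2$, so $\|x\|_1\le B\le2\|x\|_1$. Now call Grow(root, $d_*$, $1$).

> **Grow$(U,d,a)$.**
>
> If $a\le\tau$, perform $d$ rounds, each placing one probe at every node of $U$, and return. Otherwise:
>
> 1. Take a new cloud $U'$, called a child of $U$. Insert an $\eta d$-regular bipartite graph between $U$ and $U'$.
> 2. Call Grow$\big(U',\ \eta d,\ \lambda a/(1+\eta)\big)$.
> 3. Call Grow$\big(U,\ (1+\eta)d,\ a/(1+\eta)\big)$.

*The procedure is well defined.* At recursion depth $i$ we have $a\le(1+\eta)^{-i}$. Since $(1+\eta)^H\ge4^\nu\ge1/\tau$, the depth is at most $H$. At depth $i$, the parameter $d$ is a positive multiple of $H\nu^{H-i}$ and is at most $2^id_*$. So all the required bipartite graphs exist, and $d\ge H$ in every call. Every terminal call has $\lambda\tau/2\le a\le\tau$.

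*Counting probes.* Give a call the weight $da^p$. The total weight of its two subcalls, divided by its own weight, is

$$\frac{\eta\lambda^p+1+\eta}{(1+\eta)^p}=\frac{1+p\eta}{(1+\eta)^p}\in\Big[\frac1{1+\eta^2},\ 1\Big].$$

Here we used $1+p\eta\le(1+\eta)^p\le1+p\eta+\eta^2$, which holds for $1\le p\le2$. Since $H\eta^2=2$, the terminal calls have total weight between $e^{-2}d_*$ and $d_*$. Hence

$$K=M\sum_{\text{terminal calls}}d=\Theta(Md_*\tau^{-p})=\Theta(\|x\|_1\tau^{-p}).$$

The first bound of Lemma 2 now gives (P2).

A non-terminal call inserts $M\eta d$ edges, and the parameters $d$ of its two subcalls sum to $d+2\eta d$. The number of insertions other than probes is therefore $Md_*+(K-Md_*)/2\le K$. Each round splits into groups of $r$, so (P3) holds.

*Values at the probes.* At the start of a call Grow$(U,d,a)$, let $U_1,\dots,U_l=U$ be the chain of clouds from the root to $U$, and let $U_0$ be the set of sources. Then $l\le H+1$. All nodes of $U_i$ have the same number $\omega_i$ of neighbors in $U_{i-1}$, and the same number $\delta_i\ge H$ of non-loop neighbors in total. We claim that

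$$\delta_l=d,\qquad a=\lambda^{l-1}\prod_{i=1}^l\frac{\omega_i}{\delta_i}.$$

This holds for the first call. Line 1 multiplies $\delta_l$ by $1+\eta$ and creates a child with $\omega_{l+1}=\delta_{l+1}=\eta d$. Line 2 changes no degree in $U_1,\dots,U_l$. So the claim passes to both subcalls.

By (4) and nonnegativity,

$$\min_{U_i}y\ \ge\ \frac{\lambda\omega_i}{\delta_i+1}\,\min_{U_{i-1}}y.$$

During a terminal call, the degrees in $U_l$ at most double, and the other degrees in the chain do not change. Sources have $y\ge\alpha/2$ by Proposition 1. Also, $\prod_i\delta_i/(\delta_i+1)\ge(1+1/H)^{-(H+1)}\ge1/4$. Throughout a terminal call, every $u\in U$ therefore has

$$y(u)\ge\frac\alpha2\cdot\lambda a\cdot\frac14\cdot\frac12\ge\frac{\alpha\lambda^2}{32}\,\tau.$$

This proves (P1).

**Step 3: from probes to recourse.** Let $\mu=\lceil8C_1/(\alpha^2\lambda c_1)\rceil$. For each group of probes, create a star with $\ell=\mu r$ leaves and zero signal. Insert all star edges at the start of the stream, and attach the probes of each group to the center of its star. By (P3), there are no parallel edges, and $K\le k\le(\mu+2)K$. So the instance satisfies (a) or (b), respectively.

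Call a star *good* if the peaks of its $r$ specified probe incidences sum to at most $2C_1r\tau$. By (P2), at least half of the stars are good.

Fix a good star with center $o$, and consider any time after it has been built. By (4), each leaf has value $\frac{\lambda}{2-\lambda}\,y(o)\le y(o)$. Equation (4) at $o$ then gives

$$\alpha\ell\,y(o)\le\sum_{u\text{ attached to }o\text{ by a probe}}y(u)\le2C_1r\tau,\qquad\text{so}\qquad y(o)\le\frac{\alpha\lambda c_1\tau}{4}. \tag{10}$$

Consider a probe $\{u,o\}$, and use primes for quantities after its insertion. The vector $D^\beta x$ does not decrease, so

$$L'(y'-y)\ge\big(\lambda y(u)-y(o)\big)\mathbf e_o+\big(\lambda y(o)-y(u)\big)\mathbf e_u.$$

Let $\psi=(L')^{-1}\mathbf e_o\ge0$. Take the inner product with $\psi$, use the symmetry of $L'$, and drop the nonnegative term $\lambda y(o)\psi(u)$. This gives

$$y'(o)-y(o)\ge\big(\lambda\psi(o)-\psi(u)\big)\,y(u)-\psi(o)\,y(o). \tag{11}$$

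At each $v\ne o$, the value $\psi(v)$ is $\lambda$ times the average of $\psi$ over the neighbors of $v$. So $\psi$ is largest at $o$, and $\psi(v)\le\lambda\psi(o)$ for all $v\ne o$. The node $u$ has at least two neighbors, counting itself, and only one of them is $o$. Hence $\psi(u)\le\lambda\frac{1+\lambda}2\psi(o)$, that is,

$$\lambda\psi(o)-\psi(u)\ge\frac{\alpha\lambda}2\,\psi(o).$$

Moreover, $\psi(o)\ge1/d'(o)\ge1/(3\ell)$ by Proposition 1. Substituting these bounds, (P1) and (10) into (11) gives

$$y'(o)-y(o)\ge\frac{\alpha\lambda c_1\tau}{12\,\ell}.$$

Each leaf of the star therefore rises by at least $\alpha\lambda^2c_1\tau/(24\ell)$.

Now choose $C=50\mu/(\alpha\lambda^2c_1)$ and $r=\lfloor\tau/(C\varepsilon)\rfloor\ge1$. Then each leaf rises by more than $2\varepsilon$, while its degree stays equal to $2$. No estimate for that leaf is valid both before and after the probe.

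At least $K/2$ probes go to good stars, so the recourse is at least $K\ell/2=\Omega(k\tau/\varepsilon)$. ∎

### A.6 Proof of Corollary 6

In the construction for part (a), let $n_0=Md_*$. Add a node $s$ that is adjacent to all $n_0$ sources already in $G_0$, and replace the signal by $n_0\mathbf e_s$.

Since $\beta=0$ and $d_i(s)=n_0+1$, Theorem 2 applies directly with $b_i=m=n_0\mathbf e_s$. This gives (P2). We have $y(s)\ge\alpha/2$, so each former source has $y\ge\alpha\lambda/6$. Thus (P1) holds with $c_1$ multiplied by $\lambda/3$. Step 3 is unchanged and gives recourse $\Omega(k\tau/\varepsilon)$, where $k=\Theta(n_0\tau^{-p})$.

Take $\varepsilon=\tau^p$, which satisfies $C\varepsilon\le\tau$ for small $\tau$. Divide both the signal and the threshold by $n_0$. The signal becomes $\mathbf e_s$, and the new threshold $\varepsilon'$ satisfies $1/\varepsilon'=n_0\tau^{-p}=\Theta(k)$. The recourse is

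$$\Omega\big(\tau^{1-p}\,(k+1/\varepsilon')\big),$$

and the factor $\tau^{1-p}$ is unbounded as $\tau\to0$. ∎
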